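# Beyond the Distance Dimension: Optimal Target Sample Complexity under the Statistical IRM Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an unknown feature map from a class $\Phi$ unifies a source and a target distribution, a few target labels can be enough to classify the target. Bhattacharjee, Rittler and Chaudhuri formalized this as the Statistical IRM Assumption. They showed that about $\partial(\Phi)\log n/\epsilon^2$ target labels suffice, where $\partial(\Phi)$ is the distance dimension and $n$ is the source sample size. Under the same assumption, we replace the distance dimension by a *gap dimension*, which is at most $2\partial(\Phi)+1$ and can be far smaller. We also obtain fast rates under a label margin, and prove that the resulting bound is optimal in the worst case over classes. For linear maps $\mathbb R^D\to\mathbb R^K$, where the distance dimension is $\Omega(D\min\{D,K\})$, we show that $\Theta\big((D\log\frac1p+\log\frac1\delta)/\epsilon^2\big)$ target labels are necessary and sufficient for every $K$. Here $p$ is the local mass of the source in feature space. For norm-bounded ReLU networks our bound does not depend on the width.

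## 1 Introduction

A source distribution can be informative about a target even when their supports are disjoint. Bhattacharjee, Rittler and Chaudhuri [1] explain this through the *Statistical IRM Assumption*: some map in a known class $\Phi$ keeps the source classes apart, and sends each target point close to source points with the same Bayes label. Source data and unlabeled target data need not identify such a map. The general question is therefore how many target labels are needed.

Their answer [1, Theorem 7] is that, once the source sample size $n$ is large enough,

$$
m=O\!\left(\frac{\partial(\Phi)\log(n+\partial(\Phi))+\log(1/\delta)}{\epsilon^2}\right)\tag{1}
$$

target labels give excess risk $\epsilon$ with probability $1-\delta$. The distance dimension $\partial(\Phi)$ measures how freely maps in $\Phi$ can order distances. Their rule, `feature_validate`, picks the map whose source-trained nearest neighbor classifier makes the fewest mistakes on the target sample.

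We show that both the bound and the rule can be polynomially suboptimal, and we find the optimal rate. The distance dimension counts every comparison of distances, including near ties. Under the assumption, however, a correct map puts each target point closer to the right class than to any other *by a constant factor* $\gamma>1$. We define a gap dimension $d=\partial_\gamma(\Phi)$ that counts only comparisons of this kind. We prove (Theorem 2) that

$$
m=O\!\left(\frac{d\,\log\frac{\kappa}{p\epsilon}+\log\frac1\delta}{\kappa\,\epsilon}\right),\qquad \kappa=\max\{\Delta,\epsilon\},\tag{2}
$$

target labels suffice. Here $\Delta\ge0$ is the label margin of the target. The local mass $p$ is the least source mass of a small feature-space ball around a source point, and is always positive. The bound involves neither $n$ nor the number of classes. The required source sample size is explicit and does not depend on $\epsilon$. For $\Delta\le1/2$, no term of (2) can be improved in general (Theorem 3).

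### 1.1 An Illustrative Example

Let $\Phi$ consist of linear maps from $\mathbb R^D$ to itself. Such a map has enough freedom to decide $\Omega(D^2)$ nearest neighbor comparisons independently, each by a narrow difference in distance. It can thus memorize $\Omega(D^2)$ target labels and misclassify every unseen point. We construct an instance on which `feature_validate` may return such a map (Theorem 4).

Now let the classifier abstain unless one class is closer than all others by a factor $\gamma$. A correct map never needs to abstain, so we lose nothing by discarding maps that do. Linear maps can make only $O(D)$ independent decisions with this gap, and $O(D)$ target labels give constant accuracy on the same instance.

### 1.2 Guarantees Beyond the Distance Dimension

The table compares the two bounds for fixed $\delta$ and $\gamma$, with no target label margin.

| Class | Bound (1) | This paper |
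|---|---|---|
| Any $\Phi$ | $\partial(\Phi)\log(n+\partial(\Phi))/\epsilon^2$ | $d\log(1/p)/\epsilon^2$, with $d\le2\partial(\Phi)+1$ |
| Linear maps $\mathbb R^D\to\mathbb R^K$ | at least of order $D\min\{D,K\}\log n/\epsilon^2$ | $\Theta(D\log(1/p)/\epsilon^2)$ |
| Norm-bounded ReLU networks, known margin | unbounded as the layers grow | independent of all layer sizes |

The dependence of (1) on $n$ can be capped simply by discarding source data. Our gains lie in the dimension, in the rate, and in the matching lower bounds.

The main difficulty is that comparisons with a gap form a *partial* concept class. The proof of (1) rests on Sauer's lemma, which fails for such classes, and the general substitute costs a squared logarithm [2]. Our main technical step, Lemma 1, is a packing bound that loses only one logarithm.

## 2 Related Work

The closest work is [1], from which we take the model. We cite statements from its first arXiv version. The abstract of the conference version also announces bounds on $\partial(\Phi)$ for neural networks. Our comparisons use a lower bound on $\partial(\Phi)$, so they apply however that quantity is estimated.

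Other analyses of transfer use discrepancies [3] or transfer exponents [4]. The value of a few target labels under causal structure is studied in [5, 6].

For the sample complexity of learning Mahalanobis metrics, see [7, 8]. The idea that a multiplicative gap removes the dependence on the embedding dimension appears in Alon et al. [9]. They show that $\tilde O(N/\alpha^2)$ samples suffice to learn $(1+\alpha)$-separated Euclidean comparisons among $N$ points. Their learner observes the comparisons. Ours observes only a class label, and is not told which source point accounts for it. Our dimension bounds use the sparsification theorem of [10] and the Rademacher bound of [11].

Partial concepts were developed in [2] as a model of margin conditions; see also [12]. Optimal rates for binary partial classes, in terms of their own VC dimension, are known in the realizable [13] and agnostic [14] cases. These results do not say how complex the classifiers built from $\Phi$ and a source sample are, which is the question here.

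We borrow the forward and backward martingale argument of [13]. Fitting the patterns that a partial class realizes on a sample is a transductive idea, used also in [15]. The form of the fast rate, and the sparse construction showing that its logarithm is needed, come from Massart and Nédélec [16]. Resampling from a posterior, as in Lemma 1, is in the spirit of Haussler's packing argument [17].

## 3 Preliminaries

Let $\mathcal X$ and $\mathcal Z$ be compact metric spaces, and let $\mathcal Y$ be a finite set of at least two labels. A distribution $\mathcal D=(\mu,\eta)$ has marginal $\mu$, conditional probabilities $\eta(y|x)$, and a Bayes classifier $g$. The risk of a classifier $h$ is $R(h,\mathcal D)=\Pr[h(X)\ne Y]$. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 3.1 Problem Statement and Goal

The learner receives independent samples $S\sim\mathcal D_s^n$ and $T\sim\mathcal D_t^m$ from a source $\mathcal D_s=(\mu_s,\eta_s)$ and a target $\mathcal D_t=(\mu_t,\eta_t)$. Their Bayes classifiers are $g_s$ and $g_t$. The goal is to approach the target Bayes risk $R_t^*$ with $m$ as small as possible.

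### 3.2 Feature Maps

The class $\Phi$ consists of continuous maps $\mathcal X\to\mathcal Z$, and $d_\phi(x,x')=d_{\mathcal Z}(\phi(x),\phi(x'))$. The **distance dimension** $\partial(\Phi)$ of [1] is the VC dimension of the functions $\mathbb 1[d_\phi(x_1,x_2)\ge d_\phi(x_3,x_4)]$, $\phi\in\Phi$. Feature distances are Euclidean in both examples below.

**Example 1.** $\mathrm{Proj}_{D,K}$ is the class of linear maps $\mathbb R^D\to\mathbb R^K$ with entries in $[-1,1]$.

**Example 2.** $\mathrm{Net}_{L,B}$ is the class of ReLU networks $x\mapsto W_L\,\mathrm{ReLU}(\cdots\mathrm{ReLU}(W_1x))$ with arbitrary fixed layer sizes and $\|W_j\|_F\le B_j$, where $B=\prod_jB_j$.

### 3.3 Margin Conditions

A distribution has **label margin** $\Delta\in[0,1]$ if $\eta(g(x)|x)\ge\eta(y|x)+\Delta$ for all $x\in\operatorname{supp}\mu$ and $y\ne g(x)$. As in [1], the source has a label margin $\Delta_s>0$. We write $\Delta$ for the label margin of the target and allow $\Delta=0$.

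## 4 The Statistical IRM Assumption

Fix a constant $\Lambda>2$.

**Assumption 1.** There are $\phi^*\in\Phi$ and $\rho>0$ with the following properties.

1. *Preservation.* If $x,x'\in\operatorname{supp}\mu_s$ and $g_s(x)\neq g_s(x')$, then $d_{\phi^*}(x,x')\ge\rho$.
2. *Contraction.* Every $x\in\operatorname{supp}\mu_t$ has some $x'\in\operatorname{supp}\mu_s$ with $d_{\phi^*}(x,x')<\rho/\Lambda$.
3. *Unification.* If $x\in\operatorname{supp}\mu_t$, $x'\in\operatorname{supp}\mu_s$ and $d_{\phi^*}(x,x')<\rho/2$, then $g_t(x)=g_s(x')$.

The assumption of [1] implies this one, with $\rho$ the margin of the source in feature space. Items 2 and 3 are their definitions. For item 1, they require that $\phi^*$ preserve the Bayes risk. The feature-space Bayes classifier composed with $\phi^*$ then equals $g_s$ almost surely. Their separation conditions make both functions locally constant on $\operatorname{supp}\mu_s$, so the two agree there.

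Set

$$
\tau=\frac{\Lambda-2}{4\Lambda},\qquad\gamma=\frac{3\Lambda-2}{\Lambda+2}>1 .
$$

**Definition 1.** The source has **local mass** $p\in(0,1/2]$ if $\mu_s\{x':d_{\phi^*}(x,x')\le\tau\rho/4\}\ge p$ for all $x\in\operatorname{supp}\mu_s$.

Such a $p$ always exists. Cover the compact support by finitely many open $d_{\phi^*}$-balls of radius $\tau\rho/8$ centered in it. Each has positive mass, and every ball in Definition 1 contains one of them.

## 5 The Gap Dimension of $\Phi$

**Definition 2.** Given pairs $(x_i,x_i')$ for $i\in[k]$, a map $\phi$ and a radius $r>0$ **cut out** the set $A\subseteq[k]$ if

$$
d_\phi(x_i,x_i')\le r\ \text{ for } i\in A,\qquad d_\phi(x_i,x_i')\ge\gamma r\ \text{ for } i\notin A .
$$

For $r_0\ge0$, the **gap dimension** $\partial_\gamma(\Phi,r_0)$ is the largest $k$ for which there are $k$ pairs such that every $A\subseteq[k]$ is cut out by some $\phi\in\Phi$ and $r>r_0$. We call such pairs *shattered*, and write $\partial_\gamma(\Phi)=\partial_\gamma(\Phi,0)$.

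The parameter $r_0$ lets the learner use a known lower bound on $\rho$. The choice $r_0=0$ needs no such knowledge.

**Theorem 1.** *Let $\gamma>1$ and $r_0>0$.*

1. *Every class satisfies $\partial_\gamma(\Phi)\le2\partial(\Phi)+1$.*
2. *For every $K$, we have $\partial_\gamma(\mathrm{Proj}_{D,K})\le2\beta(D+1)$, where $\beta=\big\lceil\big(\frac{\sqrt\gamma+1}{\sqrt\gamma-1}\big)^2\big\rceil$.*
3. *If inputs have norm at most $1$, then $\partial_\gamma(\mathrm{Net}_{L,B},r_0)\le1+240\,LB^2/((\gamma-1)r_0)^2$.*
4. *If $\Phi$ is covered by $N$ sets of diameter at most $(\gamma-1)r_0/2$ in the supremum metric, then $\partial_\gamma(\Phi,r_0)\le2\log_2N+1$. In particular, it is finite for every compact $\Phi$.*

In contrast, $\partial(\mathrm{Proj}_{D,K})=\Omega(D\min\{D,K\})$ by Theorem 4. Norm bounds do not reduce the distance dimension: it is invariant under scaling, and a wide ReLU network can compute a small multiple of any linear map.

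## 6 Optimal Use of Labeled Samples from $\mathcal D_t$

Our rule summarizes the source by $M$ labeled prototypes, and predicts only when one class is closest by the factor $\gamma$.

**Definition 3.** A **prototype set** is a sequence $P=((a_j,\lambda_j))_{j\le M}$ in $\mathcal X\times\mathcal Y$, where $M\geq2$. We set $h_{P,\phi,r}(x)=y$ if both of the following hold:

- $d_\phi(x,a_j)\le r$ for some $j$ with $\lambda_j=y$;
- $d_\phi(x,a_j)\ge\gamma r$ for all $j$ with $\lambda_j\ne y$.

At most one label qualifies. If none does, $h_{P,\phi,r}$ **abstains** at $x$.

Fix a countable $\Phi_0\subseteq\Phi$ that is dense in the supremum metric. One exists because $\mathcal X$ and $\mathcal Z$ are compact. For a finite list $\mathcal P$ of prototype sets of size $M$, let

$$
\mathcal H(\mathcal P)=\{h_{P,\phi,r}:P\in\mathcal P,\ \phi\in\Phi_0,\ r\in\mathbb Q,\ r>r_0\},
$$

enumerated in a fixed order. Countability makes all the selections below measurable.

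An *observation* is a pair $O=(x,\tilde y)$, where $\tilde y$ is a label or the erasure symbol $\bot$. The procedure $\mathrm{fit}(O_1,\dots,O_t)$ considers the members of $\mathcal H(\mathcal P)$ that abstain at none of $x_1,\dots,x_t$. Among these, it returns the first that maximizes $|\{i:h(x_i)=\tilde y_i\}|$. If there are none, it returns a fixed constant classifier. The output does not depend on the order of the observations.

> **Algorithm 1:** `gap_validate`$(\mathcal P,T,\delta)$
>
> 1. Let $\ell=\lfloor|T|/3\rfloor$. Erase each of the first $2\ell$ labels independently with probability $1/2$, obtaining $O_1,\dots,O_{2\ell}$.
> 2. For $\ell<t\le2\ell$, let $\hat h_t(x)$ be the value at $x$ of $\mathrm{fit}(O_1,\dots,O_{t-1},(x,\bot))$.
> 3. Draw $\lceil\log_2(5/\delta)\rceil$ indices $t$ independently and uniformly from this range. Among the corresponding $\hat h_t$, return one with the fewest mistakes on the last $\ell$ examples.

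The erasures make a test point exchangeable with part of the training sample. The same procedure also removes the label noise from the prototypes.

> **Algorithm 2:** `gap_transfer`$(S,T,M,\delta)$
>
> 1. Split $S$ into $\lceil\log_2(2/\delta)\rceil$ equal blocks.
> 2. In each block, let $\mathcal P_0$ list all $|\mathcal Y|^M$ labelings of the first $M$ points, and set aside the next $M$ points. Run `gap_validate` on the rest of the block with list $\mathcal P_0$ and confidence parameter $1/8$. Label the points set aside with its output, obtaining a prototype set.
> 3. Let $\mathcal P$ list these prototype sets. Return `gap_validate`$(\mathcal P,T,\delta/2)$.

**Theorem 2.** *Suppose Assumption 1 holds with local mass $p$. Let $0\le r_0\le\rho/4$, let $d=\max\{1,\partial_\gamma(\Phi,r_0)\}$ be finite, and let $M\ge M_0:=\lceil p^{-1}\log(8/p)\rceil$. Let $\epsilon,\delta\in(0,1/2]$ and $\kappa=\max\{\Delta,\epsilon\}$. If*

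$$
n\ge C\,\frac{M(M\log|\mathcal Y|+d\log M)}{\Delta_s^2}\log\frac1\delta
\qquad\text{and}\qquad
m\ge C\,\frac{d\log(M\kappa/\epsilon)+\log(1/\delta)}{\kappa\epsilon},
$$

*then with probability at least $1-\delta$ the output $\hat h$ of Algorithm 2 satisfies $R(\hat h,\mathcal D_t)\le R_t^*+\epsilon$.*

Taking $M=M_0$ gives (2). The algorithm does not use $\epsilon$, $\Delta$, $\Delta_s$ or $d$.

If $p$ and $\rho$ are also unknown, take $M=\lceil n^{1/3}\rceil$ and $r_0=0$. The conditions on $M$ and $n$ then hold for all large $n$, and $O((d\log n+\log\frac1\delta)/\epsilon^2)$ target labels suffice. By Theorem 1, this special case already recovers (1) whenever $\partial(\Phi)\ge1$.

## 7 Limits on the Use of Labeled Samples

Take two labels, and consider all instances that satisfy Assumption 1 with a noiseless source, local mass $p$ and target label margin $\Delta$. Let $m^*(\Phi)$ be the least $m$ for which some learner achieves excess risk at most $\epsilon$, with probability at least $1-\delta$, on all of them. We let this learner know $\mathcal D_s$ and $\mu_t$ exactly. Lower bounds on $m^*$ therefore hold with unlimited source data and unlimited unlabeled target data.

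**Theorem 3.** *Let $p,\Delta\le1/2$, $\epsilon\le1/20$, $\delta\le1/8$ and $\kappa=\max\{\Delta,\epsilon\}$.*

1. *For $\mathcal X=[-1,1]^D$, $D\ge2$ and $K\ge1$,*
$$m^*(\mathrm{Proj}_{D,K})\ge c\,\frac{D\log(1/p)+\log(1/\delta)}{\kappa\epsilon}.$$
2. *For every integer $d\ge1$ there is a compact class $\Phi$ with $\partial_\gamma(\Phi)\le Cd$ and*
$$m^*(\Phi)\ge c\,\frac{d\log\frac{\kappa}{p\epsilon}+\log(1/\delta)}{\kappa\epsilon}.$$

Part 2 matches (2) in all parameters at once. Part 1 shows that no bound in terms of $\Phi$, $\epsilon$ and $\delta$ alone is possible, even for linear maps from $\mathbb R^2$ to $\mathbb R$. Together with Theorems 1 and 2, it settles the linear case.

**Corollary 1.** *In the setting of Theorem 3(1) with $\Delta=0$, and with constants depending only on $\Lambda$,*

$$
m^*(\mathrm{Proj}_{D,K})=\Theta\!\left(\frac{D\log(1/p)+\log(1/\delta)}{\epsilon^2}\right).
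$$

A sharper analysis of `feature_validate` with arbitrary tie-breaking could not give this rate. That rule minimizes over $\phi$ the empirical target risk of $\mathcal N_S^\phi$, the $k_n$-nearest neighbor classifier on $S$ under $d_\phi$, where $k_n/n\to0$.

**Theorem 4.** *Let $\mathcal X=[-1,1]^D$, $D\ge3$ and $K\ge2$. Put $k=\min\{K-1,\lfloor(D-1)/2\rfloor\}$ and $V=k(D-1-k)$. Then $\partial(\mathrm{Proj}_{D,K})\ge V$. Moreover, there is a noiseless instance satisfying Assumption 1 with $p=1/2$ that has the following property. If $m\le V/2$, then with probability tending to one as $n\to\infty$, some empirical minimizer $\phi\in\mathrm{Proj}_{D,K}$ has $R(\mathcal N_S^\phi,\mathcal D_t)\ge1/2$.*

## 8 Discussion

Under the Statistical IRM Assumption, target labels are needed only to resolve comparisons of distances that differ by a constant factor. For linear maps this removes the feature dimension from the complexity of the class. The geometry of the source then enters only through $\log(1/p)$.

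Our rule is improper, uses the constant $\Lambda$, and is not claimed to be computationally efficient. Unlike the uniform convergence step behind (1), it relies on the margin $\rho$. We have not optimized the source sample size. Our lower bounds do not cover $\Delta>1/2$, and for linear maps with $\Delta>\epsilon$ they leave open whether $\log\frac{\kappa}{p\epsilon}$ can be reduced to $\log\frac1p$.

## A Proof of Theorem 1

Suppose $2k$ pairs $\pi_1,\pi_1',\dots,\pi_k,\pi_k'$ are shattered at radii above $r_0\ge0$. We may cut out either member of each couple $(\pi_i,\pi_i')$ and exclude the other. So for every $\sigma\in\{\pm1\}^k$ there is $\phi_\sigma\in\Phi$ with

$$
\sigma_i\big(d_{\phi_\sigma}(\pi_i)-d_{\phi_\sigma}(\pi_i')\big)>(\gamma-1)r_0\quad\text{for all } i.\tag{3}
$$

For parts 1, 3 and 4 we bound $k$. The gap dimension is at most twice that bound plus one.

**Part 1.** By (3) with $r_0=0$, the distance comparisons shatter the $k$ quadruples $(\pi_i,\pi_i')$. Hence $k\le\partial(\Phi)$.

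**Part 2.** We use [10, Theorem 3.1], after a change of basis on the span of the vectors. It states that for $w_1,\dots,w_k\in\mathbb R^{N}$ and $\beta>1$ there are weights $s_i\ge0$, at most $\beta N$ of them nonzero, such that

$$
\sum_iw_iw_i^\top\preceq\sum_is_iw_iw_i^\top\preceq\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2\sum_iw_iw_i^\top .
$$

For our $\beta$ the last factor is at most $\gamma$.

Let $(x_i,x_i')_{i\le k}$ be shattered. Put $v_i=x_i-x_i'$ and apply the theorem to $w_i=(v_i,1)\in\mathbb R^{D+1}$. Write $a=\sum_i(s_i-1)_+$ and $b=\sum_i(1-s_i)_+$. The last diagonal entry of the upper bound gives $a-b\le(\gamma-1)k$. The upper-left block of the lower bound gives

$$\sum_i(s_i-1)\|\phi(v_i)\|^2\ge0\quad\text{for every linear }\phi.$$

Choose $(\phi,r)$ cutting out $\{i:s_i>1\}$. The display then gives $ar^2\ge b\gamma^2r^2$. Therefore $(\gamma^2-1)b\le a-b\le(\gamma-1)k$, and so $b\le k/2$. Each zero weight contributes $1$ to $b$, so $k-\beta(D+1)\le k/2$.

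**Part 3.** Let $\mathcal F$ be the class of scalar networks obtained by replacing $W_L$ with a row vector of norm at most $B_L$. By [11, Theorem 1], for uniform signs $\sigma_i$ and inputs of norm at most $1$,

$$
\mathbb E\sup_{f\in\mathcal F}\sum_{i\le k}\sigma_if(x_i)\le\Gamma:=\big(\sqrt{2L\log2}+1\big)B\sqrt k .
$$

Let $G$ be a standard Gaussian vector, so that $\|z\|=\sqrt{\pi/2}\,\mathbb E|\langle G,z\rangle|$. For $\phi\in\mathrm{Net}_{L,B}$, the function $\langle G,\phi\rangle$ is $\|W_L^\top G\|/B_L$ times a member of $\mathcal F$. This factor has mean at most $1$. Since $0\in\mathcal F$, for every $\sigma$,

$$
\sum_i\sigma_i\|\phi(x_i)-\phi(x_i')\|\le\sqrt{\pi/2}\,\sup_{f\in\mathcal F}\sum_i\sigma_i|f(x_i)-f(x_i')| .
$$

By the Rademacher contraction inequality, the supremum has mean at most $2\Gamma$. Sum (3) over $i$, average over $\sigma$, and apply this bound to $(\pi_i)$ and to $(\pi_i')$. This gives $k(\gamma-1)r_0\le4\sqrt{\pi/2}\,\Gamma$, whence $k\le120LB^2/((\gamma-1)r_0)^2$.

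**Part 4.** Within one set of the cover, $d_\phi(\pi_i)-d_\phi(\pi_i')$ varies by at most $2(\gamma-1)r_0$. By (3), no two of the maps $\phi_\sigma$ lie in the same set. Hence $2^k\le N$. ∎

## B Technical Lemmas

Let $d=\max\{1,\partial_\gamma(\Phi,r_0)\}$. Fix a list $\mathcal P$ and points $x_1,\dots,x_t$, not necessarily distinct. Let $F\subseteq\mathcal Y^t$ be the set of patterns $(h(x_i))_{i\le t}$ of those $h\in\mathcal H(\mathcal P)$ that abstain at none of these points. Write $|f-f'|$ for Hamming distance, and put

$$
\Psi(s)=24d\log(Mt/s)+\log(2|\mathcal P|),\qquad0<s\le t .
$$

### B.1 A packing bound

**Lemma 1.** *Let $0<s\le t$. Suppose $G\subseteq F$ lies within distance $2s$ of some $f_0\in\mathcal Y^t$, and distinct members of $G$ are at distance greater than $s$. Then $|G|\le e^{\Psi(s)}$.*

The idea is to pair random points with the prototypes that account for their labels. If $G$ is large, then any subset of these pairs can be kept close while, with fair probability, the labels of all the remaining points change.

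*Proof.* By splitting $G$ according to the prototype set, it suffices to prove $|G|\le2(Mt/s)^{24d}$ for a single set $P$. If $s<1/2$ then $|G|\le1$, so assume $s\ge1/2$. Let $k=24d$, and suppose that $|G|>2(Mt/s)^k$.

For each $f\in G$, fix $(\phi_f,r_f)$ realizing it. For each $i$, fix a *witness* $w_f(i)\in[M]$ with

$$\lambda_{w_f(i)}=f_i\quad\text{and}\quad d_{\phi_f}(x_i,a_{w_f(i)})\le r_f.$$

Let $b=\min\{t,\lfloor2s\rfloor\}$, so that $s\le b\le2s$. Choose a set $I_f\subseteq[t]$ of size $b$ that contains all coordinates where $f$ differs from $f_0$. Let $\alpha(f,f')$ be the fraction of $I_f$ on which $f$ and $f'$ differ. All their disagreements lie in $I_f\cup I_{f'}$, so

$$
\alpha(f,f')+\alpha(f',f)\ge|f-f'|/b\ge1/2\qquad\text{for } f\ne f'.\tag{4}
$$

Draw $f$ uniformly from $G$, and then $i_1,\dots,i_k$ independently and uniformly from $I_f$. Put $\omega_l=(i_l,w_f(i_l))$, and consider the $k$ pairs $(x_{i_l},a_{w_f(i_l)})$. Let $\mathcal A$ be the family of subsets of $[k]$ cut out from these pairs by some $\phi\in\Phi$ and $r>r_0$. This is an ordinary set system. Any index set that it shatters gives pairs shattered in the sense of Definition 2, so its VC dimension is at most $d$. Sauer's lemma gives

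$$
|\mathcal A|\le(ek/d)^d<66^d.\tag{5}
$$

Fix $A\subseteq[k]$ and write $\omega_A=(\omega_l)_{l\in A}$. Using fresh randomness, draw $f'$ from the conditional law of $f$ given $\omega_A$. The pair $(f,f')$ is exchangeable. There are at most $(Mt)^{|A|}$ values of $\omega_A$, and each value of $(f,\omega_A)$ has probability at most $|G|^{-1}b^{-|A|}$. Therefore

$$
\Pr[f=f']=\sum_{w}\sum_{u\in G}\frac{\Pr[f=u,\ \omega_A=w]^2}{\Pr[\omega_A=w]}
\le\sum_w\max_u\Pr[f=u,\ \omega_A=w]\le\frac{(Mt/s)^k}{|G|}\le\frac12 .
$$

Now examine the $k$ pairs under $(\phi_{f'},r_{f'})$.

- If $l\in A$, then $w_{f'}(i_l)=w_f(i_l)$ almost surely. The $l$th pair is thus at distance at most $r_{f'}$.
- If $l\notin A$ and $f'_{i_l}\ne f_{i_l}$, then the prototype in the $l$th pair has a label other than $f'_{i_l}$. By Definition 3, the pair is at distance at least $\gamma r_{f'}$.

Hence $A\in\mathcal A$ whenever $f$ and $f'$ differ at $i_l$ for every $l\notin A$. Given $(f,\omega_A,f')$, these indices are still independent and uniform on $I_f$. Put $j=k-|A|$. Exchangeability, convexity and (4) give

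$$
\Pr[A\in\mathcal A]\ge\mathbb E\big[\alpha(f,f')^j\,\mathbb 1_{f\ne f'}\big]
=\mathbb E\Big[\frac{\alpha(f,f')^j+\alpha(f',f)^j}{2}\,\mathbb 1_{f\ne f'}\Big]\ge\frac{4^{-j}}2 .
$$

Summing over $A$, we get $\mathbb E|\mathcal A|\ge\frac12(5/4)^{24d}>\frac12\,211^d>66^d$. This contradicts (5). ∎

### B.2 Concentration bounds

Fix $f^*\in F$, and let $\tilde Y_1,\dots,\tilde Y_t$ be independent random elements of $\mathcal Y\cup\{\bot\}$. Define

$$
\xi(f)=\sum_i\big(\mathbb 1[\tilde Y_i=f_i]-\mathbb 1[\tilde Y_i=f^*_i]\big),\qquad\bar\xi(f)=\xi(f)-\mathbb E\xi(f).
$$

**Lemma 2.** *Let $0<s\le t$ and $u\ge0$. With probability at least $1-e^{-u}$, every $f\in F$ with $|f-f^*|\le s$ satisfies $\bar\xi(f)\le29\sqrt{s(\Psi(s)+u)}$.*

*Proof.* We use chaining. Let $F_s$ be the set of these $f$, let $s_j=2^{-j}s$, and let $V_0=\{f^*\}$. For $v\in V_{j-1}$, choose as its *children* a maximal subset of $\{f\in F_s:|f-v|\le s_{j-1}\}$ with pairwise distances greater than $s_j$. Let $V_j$ be the set of all these children. By induction, $V_j$ covers $F_s$ at radius $s_j$. In particular $V_j=F_s$ once $s_j<1$.

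Since $\Psi(s)\ge24d\log2$, we have $\Psi(s_j)\le(1+j)\Psi(s)$. By Lemma 1, the number of parent–child links at level $j$ is at most $e^{j\Psi(s_j)}\le e^{2j^2\Psi(s)}$.

Along such a link, the increment of $\bar\xi$ is a sum of at most $s_{j-1}$ independent centered terms, each ranging over an interval of length $2$. Apply Hoeffding's inequality and a union bound. Except with probability $e^{-j-u}$, every increment at level $j$ is at most

$$
\sqrt{2s_{j-1}(2j^2\Psi(s)+j+u)}\le j2^{-j/2}\sqrt{12s(\Psi(s)+u)} .
$$

The claim follows because $\bar\xi(f^*)=0$, $\sum_{j\ge1}e^{-j}<1$ and $\sqrt{12}\sum_{j\ge1}j2^{-j/2}<29$. ∎

**Lemma 3.** *Let $W_i\in[0,1]$ be a finite adapted sequence, and let $\nu_i$ be the conditional mean of $W_i$ given the past. Each of the inequalities $\sum W_i\le2\sum\nu_i+u$ and $\sum\nu_i\le2\sum W_i+2u$ holds with probability at least $1-e^{-u}$.*

*Proof.* By convexity, the conditional means of $e^{W_i}$ and $e^{-W_i}$ are at most $e^{2\nu_i}$ and $e^{-\nu_i/2}$. So $\exp\sum(W_i-2\nu_i)$ and $\exp\sum(\nu_i/2-W_i)$ have mean at most $1$. Apply Markov's inequality. ∎

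## C Proof of Theorem 2

### C.1 Analyzing the procedure `gap_validate`

**Lemma 4.** *Let $\mathcal D=(\mu,\eta)$ have Bayes classifier $g$ and label margin $\Delta\ge0$. Suppose some member of $\mathcal H(\mathcal P)$ equals $g$ almost surely. Let $\epsilon,\delta\in(0,1/2]$, $\kappa=\max\{\Delta,\epsilon\}$ and*

$$
m\ge C\,\frac{d\log(M\kappa/\epsilon)+\log(|\mathcal P|/\delta)}{\kappa\epsilon}.
$$

*Then Algorithm 1, run on $T\sim\mathcal D^m$, has excess risk at most $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Write $e(y,x)=\eta(g(x)|x)-\eta(y|x)\in[0,1]$. The excess risk of $h$ is $\mathcal E(h)=\mathbb E\,e(h(X),X)$. Put

$$
\epsilon_0=\frac{\epsilon}{146},\qquad\kappa_0=\max\{\Delta,\epsilon_0\},\qquad\theta=2^{-16}\kappa_0\ell,\qquad q=\lceil\log_2(5/\delta)\rceil,
$$

and $\Psi_0=24d\log(M\kappa_0/\epsilon_0)+\log(2|\mathcal P|)$. For $C$ large enough, the hypothesis gives

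$$
\theta\epsilon_0\ge\Psi_0+\log(10q/\delta).\tag{6}
$$

Write $O_i=(X_i,\tilde Y_i)$. For $\ell<t\le2\ell$, let

$$f_t=\mathrm{fit}(O_1,\dots,O_t),\qquad Z_t=\frac1t\sum_{i\le t}e(f_t(X_i),X_i).$$

We exclude five events, each of probability at most $\delta/5$.

**Step 1: error on the sample.** Condition on $X_1,\dots,X_t$, and identify classifiers with their patterns. Almost surely $g\in F$, and we take $f^*=g$ in Lemma 2. For fixed $f$ we have $\mathbb E\xi(f)=-\frac12\sum_ie(f_i,X_i)$. Also $\xi(f_t)\ge0$, by the definition of fit. Hence $\bar\xi(f_t)\ge tZ_t/2$.

Fix $z\ge\epsilon_0$ and let $s=\min\{t,2zt/\kappa_0\}$. If $Z_t<2z$, then $|f_t-g|\le s$. This follows from the label margin when $\kappa_0=\Delta$, and otherwise $s=t$.

Let $u=2^{-14}\kappa_0zt\geq 4\theta z$. Since $s\ge\epsilon_0t/\kappa_0$, we have $\Psi(s)\le\Psi_0\le u$ by (6). So the bound in Lemma 2 is at most $29\sqrt{2su}\le\frac{58}{128}zt<zt/2$. It follows that

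$$
\Pr[z\le Z_t<2z]\le e^{-4\theta z}.
$$

Summing over $z=2^j\epsilon_0$ gives

$$
\mathbb Ee^{\theta Z_t}\le e^{\theta\epsilon_0}+\sum_{j\ge0}e^{-2^{j+1}\theta\epsilon_0}\le2e^{\theta\epsilon_0}.
$$

By convexity, the same bound holds for the average of the $Z_t$. Markov's inequality gives $\sum_tZ_t\le2\ell\epsilon_0$, except with probability $2e^{-\theta\epsilon_0}\le\delta/5$.

**Step 2: error on new points.** Let $W_t=\mathbb 1[\tilde Y_t=\bot]\,e(f_t(X_t),X_t)$. When $\tilde Y_t=\bot$ we have $f_t(X_t)=\hat h_t(X_t)$. Therefore

$$
\mathbb E[W_t\mid O_1,\dots,O_{t-1}]=\mathcal E(\hat h_t)/2 .
$$

Let $\mathcal G_t$ be the $\sigma$-field of events determined by $O_1,\dots,O_{2\ell}$ that are invariant under permutations of the first $t$ observations. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$. Since fit is symmetric, $W_t$ is $\mathcal G_{t-1}$-measurable, and

$$
\mathbb E[W_t\mid\mathcal G_t]=\frac1t\sum_{i\le t}\mathbb 1[\tilde Y_i=\bot]\,e(f_t(X_i),X_i)\le Z_t .
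$$

Apply Lemma 3 with $u=\ell\epsilon_0$, once in increasing and once in decreasing order of $t$. Except with probability $2\delta/5$,

$$
\sum_t\mathcal E(\hat h_t)\le4\sum_tW_t+4u\le8\sum_tZ_t+8u .
$$

Together with Step 1, this shows that the $\hat h_t$ have average excess risk at most $24\epsilon_0$.

**Step 3: selection.** Excess risks are nonnegative, so at least half of the $\hat h_t$ have excess risk at most $48\epsilon_0$. Except with probability $2^{-q}\le\delta/5$, one such classifier $h'$ is among the $q$ candidates.

Condition on the candidates. For a candidate $h$, let $a=\mathcal E(h)+\epsilon_0$. The variable $\mathbb 1[h(X)\ne Y]-\mathbb 1[g(X)\ne Y]$ has mean $\mathcal E(h)$ and variance at most $\mu\{h\ne g\}\le a/\kappa_0$. By Bernstein's inequality, its average over the last $\ell$ examples is within $a/2$ of its mean, except with probability $2e^{-3\ell\kappa_0a/32}$. By (6), these failure probabilities sum to at most $\delta/5$.

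The selected classifier $\hat h$ then satisfies $\frac12\mathcal E(\hat h)-\frac12\epsilon_0\le\frac32\mathcal E(h')+\frac12\epsilon_0$. Hence $\mathcal E(\hat h)\le146\epsilon_0=\epsilon$. ∎

### C.2 Finding good prototypes

**Lemma 5.** *Let $M\ge M_0$, draw $a_1,\dots,a_M$ independently from $\mu_s$, and let $P=((a_j,g_s(a_j)))_{j\le M}$. With probability at least $7/8$, some $h\in\mathcal H(\{P\})$ equals $g_s$ on $\operatorname{supp}\mu_s$ and $g_t$ on $\operatorname{supp}\mu_t$.*

*Proof.* Distances refer to $d_{\phi^*}$ until the last paragraph. Take a maximal subset of $\operatorname{supp}\mu_s$ with pairwise distances greater than $\tau\rho/2$. The balls of radius $\tau\rho/4$ around its points are disjoint and have mass at least $p$, so there are at most $1/p$ of them. Except with probability $p^{-1}e^{-pM}\le1/8$, each contains a prototype. In that case every point of $\operatorname{supp}\mu_s$ is within $3\tau\rho/4$ of a prototype.

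Let $r^*=(1/\Lambda+\tau)\rho$. Then $\rho/4<r^*<\rho/2$ and $\rho-r^*=\gamma r^*$. By contraction, every $x$ in either support is within $r^*-\tau\rho/4$ of some prototype $a$. If $x\in\operatorname{supp}\mu_s$, the label of $a$ is $g_s(x)$, by preservation. If $x\in\operatorname{supp}\mu_t$, it is $g_t(x)$, by unification. Any prototype with a different label is at least $\rho$ from $a$, and hence at least $\gamma r^*+\tau\rho/4$ from $x$.

Choose $\phi\in\Phi_0$ within $\tau\rho/16$ of $\phi^*$. This changes each distance by at most $\tau\rho/8$. For any rational $r\in[r^*,r^*+\tau\rho/(8\gamma)]$ we have $r>r_0$, and $h_{P,\phi,r}$ is as required. ∎

### C.3 Proving the theorem

Consider one block of $S$. Each of the following steps fails with probability at most $1/8$.

1. The conclusion of Lemma 5 holds for the first $M$ points. Since $\mathcal P_0$ contains their correct labeling, some member of $\mathcal H(\mathcal P_0)$ then equals $g_s$ almost surely.
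2. Given step 1, the classifier learned on the block has source excess risk at most $\Delta_s/(8M)$. This is Lemma 4 with $\kappa=\Delta_s$ and $|\mathcal P_0|=|\mathcal Y|^M$. It needs $O(M(d\log M+M\log|\mathcal Y|)/\Delta_s^2)$ examples, which the block contains. By the label margin, the classifier differs from $g_s$ on mass at most $1/(8M)$.
3. Given step 2, all $M$ points set aside receive their Bayes labels. This follows from a union bound, since they are independent of the classifier.
4. The conclusion of Lemma 5 holds for the points set aside.

So with probability at least $1/2$, the block yields a prototype set $P$ for which some member of $\mathcal H(\{P\})$ equals $g_t$ on $\operatorname{supp}\mu_t$. The blocks are independent, so some block does so with probability at least $1-\delta/2$.

Condition on such a list $\mathcal P$, and apply Lemma 4 to $\mathcal D_t$ with confidence parameter $\delta/2$. Since $\log(2|\mathcal P|/\delta)=O(\log(1/\delta))$, the stated $m$ suffices. ∎

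## D Proof of Theorem 3

### D.1 A testing bound

Take a noiseless binary source, uniform on at most $1/p$ atoms, in which both labels occur. Let $a_0$ be an atom with label $0$, and let $U$ be a finite set not containing $a_0$. We say that $\phi$ **copies** a labeling $f\in\{0,1\}^U$ if:

- atoms with different labels have different images under $\phi$; and
- each $x\in U$ has the same image as some atom with label $f(x)$.

Consider any target on $U\cup\{a_0\}$ whose Bayes classifier is $f$ on $U$ and $0$ at $a_0$. A map that copies $f$ satisfies Assumption 1 for this target, for every $\Lambda$ and with local mass $p$. Here $\rho$ is the least distance between images of differently labeled atoms.

Let $\kappa'=\max\{\Delta,10\epsilon\}$. Then $\kappa\le\kappa'\le\min\{10\kappa,1/2\}$.

**Lemma 6.** *Let $\mathcal C\subseteq\{0,1\}^U$ have at least two members, each copied by a map in $\Phi$. Suppose their pairwise distances lie in $[w/4,w]$, and $|U|\le w\kappa'/(10\epsilon)$. Then $m^*(\Phi)\ge c\log(|\mathcal C|/\delta)/(\kappa\epsilon)$.*

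*Proof.* Give each point of $U$ mass $10\epsilon/(\kappa'w)$, and put the remaining mass on $a_0$. For $f\in\mathcal C$, generate labels by flipping the Bayes label with probability $(1-\kappa')/2$. These instances have label margin $\kappa'\ge\Delta$, and they share $\mathcal D_s$ and $\mu_t$.

A classifier with excess risk at most $\epsilon$ differs from $f$ on at most $w/10$ points of $U$, so it determines $f$. A successful learner therefore identifies $f$ with error probability at most $\delta$.

The Kullback–Leibler divergence between any two of the sample laws is at most

$$
m\cdot\frac{10\epsilon}{\kappa'}\cdot\kappa'\log\frac{1+\kappa'}{1-\kappa'}\le I:=40m\kappa'\epsilon .
$$

The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-I}$. As $\delta\le1/8$, this yields $I\ge\frac13\log\frac1\delta\ge\log2$. Fano's inequality gives $(1-\delta)\log|\mathcal C|\le I+\log2\le2I$. Together these give $\log(|\mathcal C|/\delta)\le6I$. ∎

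### D.2 Linear maps

Let $k\ge1$ be the largest integer with $Q:=k2^k\le1/p$. Then $k\ge c\log(1/p)$. Let $b_0b_1\cdots b_{Q-1}$ be the concatenation of all binary words of length $k$, starting with the zero word. The source is uniform on the points $a_j=(j/Q)e_1$ for $0\le j<Q$, and $a_j$ has label $b_j$. Let

$$
U=\{e_i+(l/Q)e_1:\ 2\le i\le D,\ 0\le l<k\}.
$$

For $\theta_2,\dots,\theta_D\in\{0,\dots,2^k-1\}$, the map

$$
\phi_\theta(x)=\Big(x_1+\sum_{i\ge2}\frac{k\theta_i}{Q}x_i,\ 0,\dots,0\Big)
$$

lies in $\mathrm{Proj}_{D,K}$ and is injective on the atoms. It sends $e_i+(l/Q)e_1$ to the image of $a_{k\theta_i+l}$. Each $\theta_i$ selects an arbitrary word of length $k$, so every labeling of $U$ is copied.

Let $w=|U|=(D-1)k$. The Gilbert–Varshamov bound gives a family $\mathcal C$ with pairwise distances at least $w/4$ and $|\mathcal C|\ge e^{w/8}>1$. Lemma 6 now proves part 1.

### D.3 General classes

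Suppose first that $\kappa/\epsilon\le\max\{80,1/p\}$. Then $\log\frac\kappa{p\epsilon}=O(\log\frac1p)$, and part 1 gives the bound for $\Phi=\mathrm{Proj}_{d+1,1}$. Every set cut out by this class is the trace of a slab $\{v:|\langle u,v\rangle|\le r\}$ on the difference vectors. Slabs are intersections of two halfspaces, so $\partial_\gamma(\Phi)=O(d)$.

Otherwise, let $J=\lfloor\kappa/(5\epsilon)\rfloor\ge16$, so that $\log J\ge c\log\frac{\kappa}{p\epsilon}$. Take $U=[d]\times[J]$, the discrete space $\mathcal X=U\cup\{a_0,a_1\}$, and $\mathcal Z=\{0,1\}$. The source is uniform on $a_0$ and $a_1$, with labels $0$ and $1$. For $\theta\in[J]^d$, let $\phi_\theta$ be the indicator of $\{a_1\}\cup\{(i,\theta_i):i\in[d]\}$. Each $\phi_\theta$ copies its own restriction to $U$.

On the endpoints of $k\ge d$ pairs, these maps have at most $(2ek/d)^d$ restrictions. Each restriction cuts out at most one set other than $[k]$. For $k=5d$ we have $1+(10e)^d<2^k$, so $\partial_\gamma(\Phi)<5d$.

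At most $2^dJ^{d/2}$ words of $[J]^d$ differ from a given word in fewer than $d/2$ places. Greedy selection therefore gives at least $(\sqrt J/2)^d\ge J^{d/4}$ words, any two of which differ in at least $d/2$ places. The corresponding labelings of $U$ have pairwise distances in $[d,2d]$. Since $|U|=dJ\le2d\kappa'/(10\epsilon)$, Lemma 6 with $w=2d$ proves part 2. ∎

## E Proof of Theorem 4

Let $J=D-1-k$. Name the standard basis of $\mathbb R^D$ as $e_0,u_1,\dots,u_k,v_1,\dots,v_J$, and let $z_0,\dots,z_k$ be standard basis vectors of $\mathbb R^K$.

The source is uniform on the points $a_i^y=(i/k)e_0+yu_i$ for $i\in[k]$ and $y\in\{\pm1\}$, and $a_i^y$ has label $y$. The target is uniform on the $V=kJ$ points $x_{ij}=(i/k)e_0+v_j$, all labeled $+1$. The map that sends $e_0$ to $0$ and every other basis vector to $z_1$ satisfies Assumption 1 with $\rho=2$ and $p=1/2$.

For $\sigma\in\{\pm1\}^{k\times J}$, define $\phi_\sigma\in\mathrm{Proj}_{D,K}$ by $e_0\mapsto z_0$, $u_i\mapsto z_i$ and $v_j\mapsto\sum_i\sigma_{ij}z_i$. Then

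$$
d_{\phi_\sigma}(x_{ij},a_l^y)^2=\Big(\frac{i-l}{k}\Big)^2+k+1-2y\sigma_{lj}.
$$

This is uniquely minimized at $l=i$ and $y=\sigma_{ij}$. In particular, the distance comparisons shatter the quadruples $(x_{ij},a_i^{-1},x_{ij},a_i^{+1})$, so $\partial(\mathrm{Proj}_{D,K})\ge V$.

With probability tending to one, every source atom occurs at least $k_n$ times in $S$. In that case $\mathcal N_S^{\phi_\sigma}(x_{ij})=\sigma_{ij}$ for all $\sigma$, $i$ and $j$. Set $\sigma_{ij}=+1$ exactly when $x_{ij}$ occurs in $T$. The resulting classifier has empirical target risk zero, and its true target risk is at least $1-m/V\ge1/2$. ∎
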